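# Estimation of Weak Factor Models at the Gaussian Rates When the Errors Have Only Two Moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study approximate factor models with $N$ series and $T$ periods in which the $k$th factor loads on $N_k=N^{\alpha_k}$ series. Uematsu and Yamagata (2019) bound the error of a penalized least squares estimator under sub-Gaussian innovations and joint restrictions on $\alpha_1,\alpha_r$ and $T$. We construct a polynomial-time estimator for which the error innovations need only a covariance matrix with bounded eigenvalues. No higher moment, symmetry or cross-sectional independence is required. For all exponents in $(0,1]$, and for $T$ any positive power of $N$, the estimator finds the number of factors. It estimates the $k$th loading vector with error of order $(N_k\log N/T)^{1/2}+N_k^{-1/2}$ and the $k$th factor with root mean squared error of order $(N_k\wedge T)^{-1/2}$. At the stated confidence levels, neither rate can be improved even for independent Gaussian data. Weakly sparse loadings are also covered. Serial dependence is allowed under a decay condition, which we show cannot be omitted. In the same class of models, the least squares factor estimates can be asymptotically orthogonal to the truth.

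**Keywords.** Approximate factor models, Sparse loadings, Heavy tails, Median of means, Non-asymptotic error bound, Minimax rate.

## 1 Introduction

The approximate factor model of Chamberlain and Rothschild (1983) is a standard description of large panels in finance and macroeconomics. It writes $x_t\in\mathbb R^N$ as
$$x_t=Bf_t+e_t,\qquad t=1,\dots,T,\tag{1}$$
with loadings $B=(b_1,\dots,b_r)$, latent factors $f_t\in\mathbb R^r$ and errors $e_t$. The model asks only that the covariance matrix of $e_t$ have bounded eigenvalues. Its estimation theory asks for much more, especially when the factors are weak.

Uematsu and Yamagata (2019), henceforth UY, consider weak factor (WF) models in which $b_k$ has $N_k=N^{\alpha_k}$ nonzero entries, with $\alpha_1\ge\dots\ge\alpha_r$. Their main result (Theorem 2 with Corollary 2) concerns the WF-SOFAR estimator, a global minimizer of a nonconvex penalized criterion. Let $F=(f_1,\dots,f_T)'$ and $T=N^\tau$. Suppose that the innovations have independent sub-Gaussian entries and that
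$$\alpha_r+\tau>1,\qquad \alpha_1+(\alpha_1\vee\tau)/2<\alpha_r+(\alpha_r\wedge\tau).\tag{2}$$
Then, with probability $1-O((N\vee T)^{-\nu})$ for a fixed $\nu>0$,
$$\|\hat F-F\|_{\rm F}+\|\hat B-B\|_{\rm F}\lesssim R:=\frac{N_1^{3/2}T^{1/2}\log^{1/2}(N\vee T)}{N_r(N_r\wedge T)}.\tag{3}$$
Condition (2) forces $\alpha_r>1/3$ and $\alpha_1-\alpha_r<1/4$. UY note that financial data call for heavier tails, and they leave weakly sparse loadings as an open question.

In this paper we replace the sub-Gaussian error innovations by arbitrary random vectors with bounded covariance. We also remove (2), allow weak sparsity, and obtain the Gaussian minimax rate for each factor and each exactly sparse loading vector. The estimator runs in polynomial time. In one respect we assume more than UY: the moving average coefficients must decay at a rate, rather than be merely summable. Fixed geometric decay is enough, and Proposition 2 shows that summability alone is not.

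Several papers have relaxed (2) for the principal component (PC) estimator, including Bai and Ng (2023), Choi and Yuan (2024), Fan et al. (2024) and Jiang et al. (2026). The last of these obtains a loading error of order $(N/T)^{1/2}+N_r^{-1/2}$, assuming fourth moments and a bound on the spectral norm of the error matrix. These results retain the condition $\alpha_r+\tau>1$. Wei and Zhang (2024) threshold the PC loadings when $\alpha_r>1/2$. For Gaussian white noise, the benefit of sparsity is known from sparse PCA (Johnstone and Lu, 2009; Cai et al., 2013).

Heavy tails have mostly been studied for strong factors, through elliptical symmetry (He et al., 2022), the Huber loss (He et al., 2023) or truncation (Barigozzi et al., 2024). The closest result for weak factors is that of Cen et al. (2026). For independent elliptical observations they estimate the loading space at the rate $N^{1-\alpha_r}T^{-1/2}+N^{-\alpha_r}$. Our bound gives $(\log N/T)^{1/2}+N^{-\alpha_r}$ without any symmetry. The two models are not nested, since theirs allows infinite variance and anomalous periods. To our knowledge, the sparse Gaussian rates have not been obtained before under a covariance bound alone.

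Section 2 defines the model, Section 3 the estimator, and Section 4 states the results. Section 5 concludes. Appendix A proves the main results and Appendix B the lemmas.

### 1.1 Notational remarks

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\sigma_k(A)$ for the $k$th largest singular value, and $\operatorname{vol}(A)=\det(A'A)^{1/2}$. The $i$th standard basis vector, in any dimension, is $u_i$. For a set $S$ of series, $A_S$ is the vector or matrix $A$ with its rows outside $S$ set to zero. The clipping map is $\psi_K(z)=z\min(1,K/\|z\|)$; it is 1-Lipschitz and has norm at most $K$. The constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $C_0,k_{\max},c_s$ below unless stated otherwise.

## 2 Weak Factor Models

In matrix form, (1) is $X=FB'+E$. Let $F_k$ be the $k$th column of $F$ and $\beta_i'$ the $i$th row of $B$. For an interval $J$ of periods, $X_J,F_J,E_J$ are the submatrices of rows in $J$, and $\Sigma_J=X_J'X_J/|J|$.

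We use the normalization of Assumptions 1 and 2 in UY,
$$\mathbb Ef_tf_t'=I_r,\qquad B'B=\operatorname{diag}(\mu_1,\dots,\mu_r),\qquad \mu_k\asymp N_k.$$
Errors are measured against $b_k$ and $F_k$ themselves, without a rotation. All upper bounds hold after a common change of sign of $(\hat b_k,\hat F_k)$.

Sparsity means that $\sum_i|b_{ik}|^q\le N_k$ for a given $q\in[0,1]$, with $0^0=0$. The case $q=0$ is the model of UY. The case $q=1$ is the one they leave open.

## 3 Estimation

### 3.1 Review of least squares estimation

The WF-SOFAR estimator minimizes
$$\tfrac12\|X-FB'\|_{\rm F}^2+\eta_n\|B\|_1\quad\text{subject to } F'F/T=I_r,\ B'B\text{ diagonal},\tag{4}$$
where $\|B\|_1=\sum_{i,k}|b_{ik}|$ and $\eta_n\asymp T^{1/2}\log^{1/2}(N\vee T)$. The PC estimator is the case $\eta_n=0$. With only two moments, a single entry of $E$ can carry more energy than a whole weak factor, and (4) then fits that entry. Standard robust covariance estimators do not solve the problem, because the entries of $x_tx_t'$ need not have a variance.

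### 3.2 Blocks, medians and row selection

The inputs are $q$, a bound $k_{\max}\ge r$, an odd integer $m$, a threshold $\theta$ and a constant $c_s$. We first add an independent $N(0,1)$ variable to every entry of $X$, and keep the name $X$. This serves to decouple distant periods.

Split the sample into two halves, and lay out $2k_{\max}+3$ consecutive *folds* in each. A fold consists of $m$ *blocks* of length
$$L=\lfloor T/\{4(2k_{\max}+3)m\}\rfloor,$$
each preceded by a gap of $L$ periods. Put $\lambda=L^{-1/2}\asymp(m/T)^{1/2}$.

We write $\operatorname{med}_J$ for a median over the blocks of a fold. For real values it is the usual median. In a pseudometric space it is the block value with the smallest median distance to the $m$ values (Nemirovsky and Yudin, 1983; Hsu and Sabato, 2016). If more than half of the values lie within $\epsilon$ of a point, the median lies within $3\epsilon$ of it. Indeed, the ball of radius $2\epsilon$ about the median contains a majority of the values, and two majorities intersect. Vectors carry the Euclidean distance unless stated otherwise. Positive definite matrices carry the distance $\inf\{t\ge0:e^{-t}M_1\preceq M_2\preceq e^tM_1\}$.

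For a matrix $Z$ with rows $z_i'$, $z_i\in\mathbb R^p$, and an integer $s\ge1$, we define a set of rows $S(Z,s)$ as follows. Start from $A=\lambda^2I_p$ and let $S=\{i:z_i'A^{-1}z_i>1\}$. While $|S|\ge8ps$, update
$$A\leftarrow\Big(1-\frac1{4p}\Big)A+\frac1{|S|}\sum_{i\in S}\frac{z_iz_i'}{z_i'A^{-1}z_i}\tag{5}$$
and recompute $S$. The final set is $S(Z,s)$. By Lemma 3, it captures the large entries of all nearly $s$-sparse combinations of the columns of $Z$ at once. The update adapts the iteration of Tyler (1987) and is related to the outlier removal of Dunagan and Vempala (2004).

### 3.3 Median-of-blocks estimation

Steps 1–3 are run on each half separately, using the folds in chronological order.

**Step 1 (pilot directions).** Let $W_0$ be the empty matrix. For $k=1,\dots,k_{\max}$, do the following.

(i) On a new fold, regress each series on $W_{k-1}'x_t$ by least squares within each block, and call the residuals $\hat e_{ti}$. Let $\mathcal D=\{1,2,4,\dots,2^{\lceil\log_2N\rceil}\}$. For $j\le N$ and $K\in\mathcal D$, define $y^{jK}\in\mathbb R^N$ by
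$$y_i^{jK}=\operatorname{med}_J\ L^{-1}\sum_{t\in J}\hat e_{ti}\,\psi_K(\hat e_{tj}).$$
For each $s\in\mathcal D$, keep the $s\wedge N$ entries of $y^{jK}$ largest in magnitude and normalize to unit length. These vectors are the *candidates*.

(ii) On another fold, choose the candidate $w$ that maximizes $\operatorname{med}_J\operatorname{vol}(L^{-1/2}X_JU)$, where $U=(W_{k-1},w)$. If $\operatorname{med}_J\sigma_k^2(L^{-1/2}X_JU)\le\theta$, stop with $\hat r=k-1$. Otherwise let $W_k$ be an orthonormal basis of the column space of $U$.

If no stop occurs, put $\hat r=k_{\max}$. Write $W=W_{\hat r}$.

**Step 2 (pilot regression).** On a new fold, let $M_J=W'\Sigma_JW$ and $\hat M=\operatorname{med}_JM_J$, with eigenvalues $\hat\mu_1\ge\dots\ge\hat\mu_{\hat r}$. Put
$$U_0=W\hat M^{-1/2},\qquad z_i^0=\operatorname{med}_J\hat M^{1/2}M_J^{-1}W'\Sigma_Ju_i,\qquad \hat u_i=u_i-U_0z_i^0.$$

**Step 3 (clipped moments).** For $1\le k\le l\le\hat r$, let $U_l=W(\hat M+\hat\mu_lI)^{-1/2}$ and $K_{kl}=(\hat\mu_k/\hat\mu_l)^{1/2}$. On a new fold, compute
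$$z_i^{kl}=\operatorname{med}_J\ L^{-1}\sum_{t\in J}(\hat u_i'x_t)\,\psi_{K_{kl}}(U_l'x_t).$$
Concatenate $z_i^0$ and all the $z_i^{kl}$ into the $i$th row of a matrix $Z$. Let $S_l=S(Z,\lceil c_s\hat\mu_l\lambda^{-q}\rceil)$. Let $P$ be the orthogonal projector onto the span of all columns of $Z_{S_1},\dots,Z_{S_{\hat r}}$. Its rank is bounded in terms of $k_{\max}$.

**Step 4 (projected principal components).** For an interval $J$, let $(\tilde\mu,\tilde v)$ be the $k$th eigenpair of $P\Sigma_JP$ and put
$$\tilde b=\tilde\mu^{1/2}\tilde v,\qquad \tilde F=\tilde\mu^{-1/2}X_JP\tilde v.\tag{6}$$
The estimate $\hat b_k$ is the median of $\tilde b$ over the last fold of the first half. It uses that half's $P$ and $\hat r$ and the distance $\min_\pm\|v\pm w\|$. For $\hat F_k$, compute $\tilde F$ on each whole half with $P$ from the other half. Choose the signs so that $\tilde b'\hat b_k\ge0$, and stack the two vectors.

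Ties and undefined operations are resolved arbitrarily. The cost is $O(N^2T\log^2N+Nm^2)$ operations, plus logarithmically many updates (5) of cost $O(N)$ each.

Step 1 draws on the truncated power method of Yuan and Zhang (2013), restarted from every coordinate as in Kumar et al. (2026). It also uses volume pivoting as in Gu and Eisenstat (1996). Projection onto more than $r$ directions appears in Fan and Liao (2022). The key to the rates is the family of clipping levels $K_{kl}$. It lets us write $b_k$ as a telescoping sum in which the noisier terms are also the sparser ones.

## 4 Theory

Fix $C_0>1$ and $1\le r\le k_{\max}$.

**Assumption 1 (Latent factors).** $f_t=\sum_{\ell\ge0}\Psi_\ell\zeta_{t-\ell}$ and $\mathbb Ef_tf_t'=I_r$. The $\zeta_t\in\mathbb R^r$ are i.i.d. and centered, $\mathbb E\|\zeta_t\|^4\le C_0$, and $\sum_\ell\|\Psi_\ell\|\le C_0$.

**Assumption 2 (Factor loadings).** $B'B=\operatorname{diag}(\mu_1,\dots,\mu_r)$ with $\mu_{k+1}\le(1-1/C_0)\mu_k$. For some $N\ge N_1\ge\dots\ge N_r\ge1$, we have $N_k/C_0\le\mu_k\le C_0N_k$ and $\sum_i|b_{ik}|^q\le N_k$.

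**Assumption 3 (Idiosyncratic errors).** $e_t=\sum_{\ell\ge0}\Phi_\ell\varepsilon_{t-\ell}$ with $\sum_\ell\|\Phi_\ell\|\le C_0$. The vectors $\varepsilon_t$, of any finite dimension, are i.i.d., centered and independent of $\{\zeta_t\}$, and $\mathbb E\varepsilon_t\varepsilon_t'\preceq I$.

The entries of $\varepsilon_t$ may depend on each other in any way. The nonzero loadings need not be bounded above or away from zero. We measure the memory of the processes by
$$\Upsilon_L=\Big(NT\sum_{\ell>L}\phi_\ell^2\Big)^{1/2},\qquad\phi_\ell=\|\Psi_\ell\|+\|\Phi_\ell\|.$$
The tuning conditions are
$$c_s\ge C_1,\qquad T\ge C_2m,\qquad C_2\le\theta\le N_r/C_2,\tag{7}$$
where $C_1=C_1(C_0,k_{\max})$ and $C_2=C_2(C_0,k_{\max},c_s)$ are sufficiently large constants. Put
$$\pi=C_2\,(N^2e^{-m/8}+\Upsilon_L).$$

### 4.1 Determining the number of weak factors

**Theorem 1.** *Under Assumptions 1–3 and (7), $\hat r=r$ with probability at least $1-\pi$.*

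Unlike Corollary 1 of UY, this does not require the $r$th sample eigenvalue to separate from those of the noise.

### 4.2 Non-asymptotic error bound

**Theorem 2.** *Under Assumptions 1–3 and (7), each of the following holds simultaneously for $k=1,\dots,r$.*

*(a) With probability at least $1-\pi$,*
$$\|\hat b_k-b_k\|\lesssim N_k^{1/2}(m/T)^{1/2-q/4}+N_k^{-1/2}.$$

*(b) For any $\Lambda\ge1$, with probability at least $1-\pi-\Lambda^{-2}$,*
$$T^{-1/2}\|\hat F_k-F_k\|\lesssim\Lambda(N_k\wedge T)^{-1/2}+(m/T)^{1-q/2}.$$

*(c) Suppose also that $\zeta_t$ and $\varepsilon_t$ have independent sub-Gaussian entries, and let the constants depend on a bound for their variance proxies. Then, with probability at least $1-\pi$,*
$$T^{-1/2}\|\hat F_k-F_k\|\lesssim N_k^{-1/2}+(m/T)^{1/2}.$$

The bounds for the $k$th factor do not involve the strength of any other factor. Substitution gives the following rates.

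**Corollary 1.** *Let Assumptions 1–3 hold with $q=0$, $N_k=N^{\alpha_k}$ and $T\asymp N^\tau$, for any $0<\alpha_r\le\dots\le\alpha_1\le1$ and $\tau>0$. Fix $\nu>0$ and $c_s\ge C_1$. Take $\theta=\log N$, and let $m$ be the least odd integer above $8(\nu+2)\log(N\vee T)$. Then, with probability $1-O((N\vee T)^{-\nu}+\Upsilon_L)$, we have $\hat r=r$ and*
$$\|\hat b_k-b_k\|\lesssim\{N_k\log(N\vee T)/T\}^{1/2}+N_k^{-1/2},$$
*with a constant depending also on $\nu$. If $\Upsilon_L\to0$, then $T^{-1/2}\|\hat F_k-F_k\|=O_p((N_k\wedge T)^{-1/2})$.*

**Remark 1.** In Corollary 1, $\Upsilon_L=O((N\vee T)^{-\nu})$ whenever $\phi_\ell$ decays at a fixed geometric rate. If $\phi_\ell\lesssim\ell^{-a}$, then $\Upsilon_L\to0$ for $a>1+1/(2\tau)$, which is $a>3/2$ when $N\asymp T$.

**Remark 2.** In the sub-Gaussian setting of UY, parts (a) and (c) with this $m$ give
$$\|\hat F-F\|_{\rm F}+\|\hat B-B\|_{\rm F}\lesssim(T/N_r)^{1/2}+\{1+(N_1/T)^{1/2}\}\log^{1/2}(N\vee T)\lesssim\frac{N_r}{N_1}R.$$
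The last step uses $R\ge(N_1/N_r)\log^{1/2}(N\vee T)\max\{(T/N_r)^{1/2},(N_1/T)^{1/2}\}$, where the maximum is at least one. Thus, even where (3) applies, it improves by at least the factor $N^{\alpha_1-\alpha_r}$.

**Remark 3.** For $q=1$, part (a) bounds the relative error of $\hat b_k$ by a multiple of $(m/T)^{1/4}+N_k^{-1}$. Weakly sparse loadings can therefore be estimated consistently for all exponents.

### 4.3 Lower bounds

Fix $B$ satisfying Assumption 2. Let $\mathcal G$ be the class of models with serially independent Gaussian factors and errors that satisfy Assumptions 1–3, with the same $q,N_1,\dots,N_r$ and a suitably enlarged constant $C_0$.

**Theorem 3.** *If $T\ge C$ and $e^{-T}\le\delta\le1/8$, then for each $k\le r$,*
$$\inf_{\hat b}\sup_{\mathcal G}\mathbb P\Big(\min_\pm\|\hat b\pm b_k\|\ge c\big[\{N_k\log(1/\delta)/T\}^{1/2}+N_k^{-1/2}\big]\Big)\ge\delta,$$
$$\inf_{\hat F}\sup_{\mathcal G}\mathbb P\Big(T^{-1/2}\min_\pm\|\hat F\pm F_k\|\ge c(N_k\wedge T)^{-1/2}\Big)\ge\tfrac14.$$

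Hence the loading rate in Corollary 1 is optimal at the confidence level used by UY, and the factor rate is optimal at fixed confidence. The term $T^{-1/2}$ comes from the scale of the realized factor path. It does not appear in results whose target is renormalized within the sample, such as those of Jiang et al. (2026).

The last two results show that a new estimator and a condition on memory are both needed. In both, $r=1$, $q=0$, $N_1=\lfloor N^\alpha\rfloor$ and $T=\lfloor N^\tau\rfloor$, with $\alpha,\tau>0$.

**Proposition 1.** *For every $\alpha<1$ and every $\tau$, there is a sequence of serially independent models satisfying Assumptions 1–3 in which both the PC and the WF-SOFAR estimators satisfy $\hat F'F/T\to0$ in probability.*

**Proposition 2.** *Let $2\alpha+\tau<1$. For every estimator $\hat b$, there is a sequence of models satisfying Assumptions 1–3 in which $\min_\pm\|\hat b\pm b_1\|\ge\|b_1\|/\sqrt2$ with probability at least $1/2-o(1)$.*

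## 5 Conclusion

When serial dependence decays fast enough, the covariance bound that defines an approximate factor model is the only moment condition on the errors needed to estimate sparse weak factors at the Gaussian rates. This holds for factors of any positive exponent, and in polynomial time.

The results concern rates. We have not optimized the constants or the sample splitting, and we have not studied finite sample performance. A matching lower bound for $q>0$, a growing number of factors, and inference under two moments remain to be investigated.

# Appendix

## A Proofs of the Main Results

Write
$$\|U\|_*=\|U\|+\|B'U\|,\quad D_k=(\mu_1\cdots\mu_k)^{1/2},\quad\kappa=\lambda+N_r^{-1/2},\quad\lambda_q=\lambda^{1-q/2}.$$
Note that $\lambda_q^2\le\lambda\le\lambda_q$. By (7), $\kappa$ and $\lambda_q$ are smaller than any prescribed constant once $C_2$ is large. The proofs of Theorems 1 and 2 use two preliminary observations.

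**Reduction to finite memory.** We may assume $\Upsilon_L\le1$, since otherwise $\pi\ge1$. Truncate both moving averages at lag $L$. The truncated factor has covariance $I+O(\Upsilon_L^2/(NT))$; multiply it by the inverse square root of this matrix. Call the resulting factors and data $F^\circ,X^\circ$, before any Gaussian noise is added. Since $\|B\|^2\lesssim N$,
$$\mathbb E\|X-X^\circ\|_{\rm F}^2+\mathbb E\|F-F^\circ\|_{\rm F}^2\lesssim\Upsilon_L^2.$$

Given the innovations, the laws $N(X,I)$ and $N(X^\circ,I)$ are within total variation $\|X-X^\circ\|_{\rm F}/2$. A maximal coupling gives standard Gaussian matrices $G,G^\circ$, each independent of the innovations, with $X+G=X^\circ+G^\circ$ outside an event of probability $O(\Upsilon_L)$. Also $\|F-F^\circ\|_{\rm F}\le1$ outside such an event. This changes the factor loss by at most $T^{-1/2}$.

Absorbing $G^\circ$ into the errors, we may therefore assume that the input satisfies Assumptions 1–3 with a larger $C_0$ and with $\phi_\ell=0$ for $\ell>L$. The blocks are then independent. Each half is also independent of the projector computed from the other half. This follows from the gap that opens the second half and from the last fold of the first half, which Steps 1–3 do not use.

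**Majorities.** Suppose a property of a block is specified by the earlier folds and has conditional probability at least $3/4$. By Hoeffding's inequality it holds on more than half of the blocks, outside an event of probability $e^{-m/8}$. We then say that it holds *on most blocks*. By Markov's inequality, this applies to any bounded collection of the bounds in Lemma 1, with expectations removed and constants enlarged. We use $O(N^2)$ such properties below, and work on the event that all of them hold on most blocks. Together with the reduction, this accounts for $\pi$.

**Proof of Theorem 1.** We show by induction that, for $k\le r$, the procedure does not stop at stage $k$ and
$$\operatorname{vol}(B'W_k)\gtrsim D_k.\tag{A.1}$$
For $k=0$ both sides equal one. Let $k\ge1$, and take $Q,\Pi,\tilde u_i,d_i,P_J$ from Lemma 2 with $W=W_{k-1}$.

*(First step: a useful series exists.)* Since $Q$ has rank $r-k+1$, its range contains a unit vector $a$ supported on the first $k$ coordinates. Choose $l\le k$ with $a_l^2\ge1/k$. Then $a_l^2\mu_l\le\|BQa\|^2\lesssim N_k$, so $N_l\asymp N_k$. It follows that
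$$|b_l'Ba|=|a_l|\mu_l\gtrsim N_k,\qquad\|b_l\|_1\le\sum_i(|b_{il}|^q+b_{il}^2)\lesssim N_k.$$
Let $S=\{i:|\beta_i'a|>c\}$. For small $c$, the indices outside $S$ contribute at most half of $|b_l'Ba|$. By Cauchy–Schwarz, $\|B_SQ\|\ge\|B_Sa\|\gtrsim N_k^{1/2}$. Also $|S|\le\|Ba\|^2/c^2\lesssim N_k$. Therefore
$$\sum_{j\in S}\|B_SQ\beta_j\|^2=\|B_SQB_S'\|_{\rm F}^2\gtrsim N_k^2,\qquad\sum_{j\in S}d_j^2\lesssim|S|+\|BQ\|_{\rm F}^2\lesssim N_k.$$
Hence some $j\in S$ satisfies $\|B_SQ\beta_j\|\gtrsim N_k^{1/2}d_j$.

Put $z=\tilde u_j'x_t$, $g=\mathbb E[f_t\psi_K(z)]/d_j$ and $v=BQg$. We have $\mathbb Ez^2\lesssim d_j^2$ and $\mathbb Ef_tz=Q\beta_j$. Thus $\|g\|\lesssim1$, and Hölder's inequality gives
$$\|g-Q\beta_j/d_j\|\le d_j^{-1}\|f_t\|_{L^4}\|z\|_{L^2}\,\mathbb P(|z|>K)^{1/4}\lesssim(d_j/K)^{1/2}.$$
Since $d_j\lesssim N^{1/2}$, we can choose $K\in\mathcal D$ between $Cd_j$ and $2Cd_j$ for a large constant $C$. With $\|BQ\|\lesssim N_k^{1/2}$, this gives $\|v_S\|\gtrsim N_k^{1/2}$.

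*(Second step: a good candidate exists.)* We have
$$\mathbb E[(\tilde u_i'x_t)\psi_K(z)]/d_j=v_i+\Delta_i,\qquad\Delta=(I-\Pi)'\mathbb E[e_t\psi_K(z)]/d_j,$$
and $\|\Delta\|\lesssim1$ by Lemma 1(d). The residual vector of series $i$ in block $J$ is $X_J\tilde u_i-P_JX_J\tilde u_i$. Replacing $\hat e_{ti},\hat e_{tj}$ by $\tilde u_i'x_t,\tilde u_j'x_t$ therefore changes the block statistic in Step 1(i) by at most
$$L^{-1/2}K\|P_JX_J\tilde u_i\|+L^{-1}\|X_J\tilde u_i\|\,\|P_JX_J\tilde u_j\|.$$
By Lemmas 1 and 2, for each $i$ and on most blocks, this quantity is $O(\kappa d_id_j)$ and the modified statistic is within $O(\lambda d_id_j)$ of its mean. So $y=y^{jK}/d_j$ satisfies $|y_i-v_i|\le|\Delta_i|+C\kappa d_i$ for all $i$.

Choose $s\in\mathcal D$ with $|S|\le s\le2|S|$. For every set $\mathcal A$ of at most $s$ indices,
$$\|(y-v)_{\mathcal A}\|\lesssim1+\kappa(s+\|BQ\|_{\rm F}^2)^{1/2}\lesssim\kappa N_k^{1/2}.$$
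The candidate $w$ indexed by $(j,K,s)$ thus satisfies
$$w'v\ge\|y_S\|-C\kappa N_k^{1/2}\ge\|v_S\|-2C\kappa N_k^{1/2}\gtrsim N_k^{1/2}.$$
Since $w'v=(QB'w)'g$, we obtain
$$\operatorname{vol}(B'(W_{k-1},w))=\operatorname{vol}(B'W_{k-1})\,\|QB'w\|\gtrsim D_k.$$

*(Third step: selection and stopping.)* There are $O(N\log^2N)$ candidates. For each matrix $U=(W_{k-1},w)$, most blocks of the next fold satisfy $\|F_J'F_J/L-I\|\le1/2$ and $\|E_JU\|\lesssim L^{1/2}$. On these blocks,
$$\tfrac12\sigma_l(B'U)-C\le\sigma_l(L^{-1/2}X_JU)\le2\sigma_l(B'U)+C,\qquad l\le k.\tag{A.2}$$
Since $\sigma_l(B'U)\le(k\mu_l)^{1/2}$, multiplying these bounds gives
$$2^{-k}\operatorname{vol}(B'U)-CD_kN_k^{-1/2}\le\operatorname{med}_J\operatorname{vol}(L^{-1/2}X_JU)\le2^k\operatorname{vol}(B'U)+CD_kN_k^{-1/2}.$$
Comparison with the good candidate shows that the selected $U$ has $\operatorname{vol}(B'U)\gtrsim D_k$. Hence $\sigma_k^2(B'U)\gtrsim N_k$, and by (A.2) and (7) the procedure does not stop. As $\operatorname{vol}(U)\le1$, we have $\operatorname{vol}(B'W_k)\ge\operatorname{vol}(B'U)$, which proves (A.1).

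If $r<k_{\max}$, then (A.2) also holds at stage $r+1$, with $\sigma_{r+1}(B'U)=0$. The procedure stops there because $\theta\ge C_2$. ∎

**Proof of Theorem 2.** The main task is to show that, in each half,
$$\|(I-P)b_k\|\lesssim N_k^{1/2}\lambda_q+N_k^{-1/2},\qquad k=1,\dots,r.\tag{A.3}$$

*(First step: the pilot regression.)* By (A.1), Lemma 2 applies to $W=W_r$, with $Q=0$ and $d_i=1$. Let $H=B'W$ and $M=H'H$. On most blocks $M/2\preceq M_J\preceq2M$, so $M/8\preceq\hat M\preceq8M$. Consequently, for $1\le k\le l\le r$,
$$\hat\mu_l\asymp N_l,\quad K_{kl}\asymp(N_k/N_l)^{1/2},\quad\|U_l\|\lesssim N_l^{-1/2},\quad\|U_0\|_*+\|U_l\|_*\lesssim1.$$

We have $u_i=WH^{-1}\beta_i+\tilde u_i$ and $\|M_J^{-1/2}W'\Sigma_J\tilde u_i\|=L^{-1/2}\|P_JX_J\tilde u_i\|$. Lemma 2 therefore gives $\|z_i^0-\hat M^{1/2}H^{-1}\beta_i\|\lesssim1$. Since $\hat u_i=\tilde u_i-U_0(z_i^0-\hat M^{1/2}H^{-1}\beta_i)$, it follows that $\|\hat u_i\|_*\lesssim1$. By Lemma 1(c), for all $i,k,l$,
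$$\big\|z_i^{kl}-\mathbb E[(\hat u_i'x)\psi_{K_{kl}}(U_l'x)]\big\|\lesssim\lambda K_{kl}.\tag{A.4}$$
Here and in the next step, $x=Bf+e$ is a fresh observation, and expectations hold the earlier estimates fixed.

*(Second step: instruments.)* Fix $k\le l$ and write $K=K_{kl}\ge1$. Define
$$\omega=\min(1,K/\|U_l'x\|),\qquad\omega_0=\min(1,K/\|U_l'Bf\|).$$
Then $|\omega-\omega_0|\le\|U_l'e\|/K$, and the right side has $L^2$ norm $O(N_k^{-1/2})$.

Let $\Gamma=\mathbb E\omega_0ff'$. From $1-\omega_0\lesssim\|f\|/K$ we get $\|\Gamma-I\|\lesssim1/K$. Also $\Gamma\succeq cI$. Indeed, $1/\omega_0\le1+C\|f\|$, so for every unit vector $a$,
$$1=\{\mathbb E(a'f)^2\}^2\le a'\Gamma a\cdot\mathbb E[(a'f)^2/\omega_0]\lesssim a'\Gamma a.$$

The vectors $w_j=\Pi b_j/\mu_j$ lie in the column space of $W$, and satisfy $B'w_j=u_j$ and $\|w_j\|\lesssim N_j^{-1/2}$. For $g\in\mathbb R^l$, put $w=\sum_{j\le l}g_jw_j$ and $h=\omega\,w'x$. Since $e$ is centered and independent of $f$,
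$$\mathbb Efh=\Gamma B'w+\mathbb E[(\omega-\omega_0)f\,w'x].$$
The last term is $O(N_k^{-1/2}\|g\|)$ by Cauchy–Schwarz, because $\mathbb E\|f\|^2(w'x)^2\lesssim\|g\|^2$.

The first $l$ coordinates of $\mathbb Efh$ thus equal $Ag$, where $A$ is within $O(N_k^{-1/2})$ of the leading $l\times l$ block of $\Gamma$. Hence $\|A^{-1}\|\lesssim1$ and, as $K\lesssim N_k^{1/2}$, $\|A-I\|\lesssim1/K$. Choose $g=A^{-1}u_k$. Then $\|g-u_k\|\lesssim1/K$, and so
$$\|w\|\lesssim N_k^{-1/2}+N_l^{-1/2}/K\lesssim N_k^{-1/2}.$$
The vector $a^{kl}=\mathbb Efh$ is bounded and agrees with $u_k$ in its first $l$ coordinates.

We have $\mathbb Exh=Ba^{kl}+\Delta^{kl}$, where $\Delta^{kl}=\mathbb E[e(h-\omega_0w'Bf)]$. By Lemma 1(d) and independence,
$$\|\Delta^{kl}\|\lesssim\|w'e\|_{L^2}+K^{-1}\|U_l'e\|_{L^2}\|w'Bf\|_{L^2}\lesssim N_k^{-1/2}.$$

Next, $h=\xi'\psi_K(U_l'x)$ with $\xi=(\hat M+\hat\mu_lI)^{1/2}W'w$, and $\|\xi\|^2\le8\|g\|^2+\hat\mu_l\|w\|^2\lesssim1$. The $i$th entry of $x$ is $\hat u_i'x+z_i^{0\prime}U_0'x$, so (A.4) gives
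$$(\mathbb Exh)_i=z_i^{kl\prime}\xi+z_i^{0\prime}\,\mathbb E[U_0'xh]+O(\lambda K).$$
The vector $\mathbb E[U_0'xh]$ is bounded by Cauchy–Schwarz. We have therefore found a vector $\gamma^{kl}$ with
$$Z\gamma^{kl}=Ba^{kl}+\Delta^{kl}+n^{kl},\qquad\|\gamma^{kl}\|\lesssim1,\quad\|n^{kl}\|_\infty\lesssim\lambda K_{kl}.\tag{A.5}$$

*(Third step: telescoping.)* Define all terms of (A.5) to be zero when $l=k-1$. Since $a^{kr}=u_k$,
$$b_k=\sum_{l=k}^rB(a^{kl}-a^{k,l-1}).$$
Let $v$ be the $l$th summand. The first $l-1$ coordinates of $a^{kl}-a^{k,l-1}$ vanish, so $\sum_i|v_i|^q\lesssim N_l$. Taking differences in (A.5) gives
$$Z\gamma=v+\Delta+n,\qquad\|\gamma\|\lesssim1,\quad\|\Delta\|\lesssim N_k^{-1/2},\quad\|n\|_\infty\lesssim\lambda K_{kl}.$$

Let $s=\lceil c_s\hat\mu_l\lambda^{-q}\rceil$ and $\mathcal A=\{i:|v_i|>\lambda\}$. Then $\|v_{\mathcal A^c}\|^2\lesssim N_l\lambda_q^2$ and $|\mathcal A|\le CN_l\lambda^{-q}$. No constant so far depends on $c_s$, so $|\mathcal A|\le s/2$ for a suitable $C_1$. At most $s/2$ entries of $\Delta$ exceed $(2/s)^{1/2}\|\Delta\|$ in magnitude. Lemma 3 now gives $|S_l|\lesssim s$ and
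$$\max_{i\notin S_l}|(Z\gamma)_i|\lesssim\lambda K_{kl}+s^{-1/2}\|\Delta\|.$$
It follows that
$$\begin{aligned}\|v-Z_{S_l}\gamma\|&\le\|(\Delta+n)_{S_l}\|+\|(Z\gamma-\Delta-n)_{\mathcal A\setminus S_l}\|+\|v_{\mathcal A^c}\|\\&\lesssim s^{1/2}\lambda K_{kl}+\|\Delta\|+N_l^{1/2}\lambda_q\lesssim N_k^{1/2}\lambda_q+N_k^{-1/2}.\end{aligned}$$
Each $Z_{S_l}\gamma$ lies in the range of $P$. Summing over $l$ proves (A.3).

*(Fourth step: conclusion.)* We apply Lemma 5, with its notation $\rho_1,\rho_2,\rho_3,\eta$. The $\rho$'s are controlled by Lemma 1(a), applied to an orthonormal basis of the range of $P$.

(a) On most blocks of the last fold, $\rho_1+\rho_2\lesssim\lambda$ and $\rho_3\lesssim1$. Hence $\eta\lesssim\lambda+1/N_k$. Lemma 5 and the property of the median give the bound.

(b) On each half, with conditional probability at least $1-\Lambda^{-2}/2$, we have $\rho_1+\rho_2\lesssim\Lambda T^{-1/2}$ and $\rho_3\lesssim\Lambda$. Put $\epsilon=\Lambda(N_k\wedge T)^{-1/2}$.

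If $\epsilon\le c$, then $\eta\lesssim\lambda_q^2+\epsilon$, and Lemma 5 gives the bound on that half up to sign. Both $\tilde b$ and $\hat b_k$ are then close to $\pm b_k$ relative to its length, so the sign rule aligns them. If $\epsilon>c$, the loss on each half is at most $1+(1+\rho_1)^{1/2}\lesssim\epsilon$, because $\|\tilde F\|^2=|J|$.

(c) For a fixed unit vector $v$, each of $\sum_{t\in J}(v'e_t)^2$ and $\sum_{t\in J}(v'f_t)^2$ is a quadratic form in independent sub-Gaussian variables. Its matrix has rank at most $T$ and norm at most $(\sum_\ell\phi_\ell)^2\lesssim1$. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), it deviates from its mean by more than $y$ with probability at most $2\exp\{-c\min(y^2/T,y)\}$.

Take $y=C(Tm)^{1/2}$. Apply this to a basis of the range of $P$ for the errors, and to the vectors $u_i$ and $(u_i+u_j)/\sqrt2$ for the factors. Outside an event of probability $O(e^{-m})$ we get $\rho_1\lesssim\lambda$, $\rho_3\lesssim1$ and $\rho_2\le(1+\rho_1)^{1/2}\rho_3\lesssim1$. Then $\eta\lesssim\lambda+N_k^{-1/2}$, and we conclude as in (b). ∎

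**Proof of Theorem 3.** Let $\mathbb P_0$ have loadings $B$ and $e_t\sim N(0,I)$. Let $\mathbb P_h$ be the same model with $b_k$ replaced by $(1-h)b_k$, where $0<h\le c$. Both belong to $\mathcal G$, and their $k$th loading vectors are $h\mu_k^{1/2}$ apart up to sign. Only the variance in the direction $b_k$ changes, by a factor in $[(1-h)^2,1]$. The Kullback–Leibler divergence is therefore at most $CTh^2$.

The two error probabilities of any test sum to at least $\frac12\exp(-\mathrm{KL})$ (Tsybakov, 2009, Chapter 2). Taking $h=c\{\log(1/\delta)/T\}^{1/2}$ gives the first term of the loading bound. For the second term, take $h=c/N_k$ and give the second model the error covariance $I+(2h-h^2)b_kb_k'$. This matrix has bounded norm, and the two laws of $X$ coincide. The larger of the two terms is at least half their sum.

Under $\mathbb P_0$, the law of $F_k$ given $X$ is Gaussian with covariance $I_T/(1+\mu_k)$. Among balls of a given radius, the one centered at the mean has the largest probability. Hence
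$$\mathbb P_0\Big(\min_\pm\|\hat F\pm F_k\|^2\le\frac T{2(1+\mu_k)}\Big)\le2\,\mathbb P(\chi_T^2\le T/2)\le\frac12,$$
which gives the term $N_k^{-1/2}$.

For the term $T^{-1/2}$, take $h=cT^{-1/2}$. Let $F^*=F_k$ under $\mathbb P_0$ and $F^*=(1-h)F_k$ under $\mathbb P_h$. The law of $X$ given $F^*$ is the same in both models. The joint laws of $(X,F^*)$ thus have divergence $O(Th^2)$ and total variation at most $1/4$. The events
$$\Big\{\min_\pm\|\hat F\pm F^*\|<h\sqrt T/4\Big\},\qquad\Big\{\min_\pm\|\hat F\pm F^*/(1-h)\|<h\sqrt T/4\Big\}$$
are disjoint on $\{\|F^*\|\ge\sqrt T/2\}$, which has $\mathbb P_0$-probability at least $3/4$. Their probabilities under $\mathbb P_0$ and $\mathbb P_h$, respectively, therefore sum to at most $3/2$. One of the two is at most $3/4$. ∎

**Proof of Proposition 1.** Let $b_1$ have $N_1$ entries equal to one and the rest zero, and let $f_t$ be i.i.d. $N(0,1)$. Put $a=(NT)^{1/2}/\log N$. Let the $e_{ti}$ be i.i.d., equal to each of $\pm a$ with probability $1/(2a^2)$ and to zero otherwise. Their variance is one.

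The expected number of nonzero errors is $\log^2N$. With probability tending to one there is at least one, and no two share a row or a column. Let $\mathcal R$ be the set of periods in which they occur. Note that $\|Fb_1'\|=O_p((N_1T)^{1/2})=o_p(a)$.

Take $(t,i)$ with $e_{ti}\ne0$. The factor $T^{1/2}u_t$ with the best single loading on series $i$ lowers (4) from $\|X\|_{\rm F}^2/2$ by
$$\tfrac12(|x_{ti}|-\eta_nT^{-1/2})^2=\tfrac12a^2(1+o_p(1)).$$
A factor $\hat F$ can lower it by at most $\|X'\hat F\|^2/(2T)$. The minimizer therefore satisfies $\|E'\hat F\|^2/T\ge a^2(1-o_p(1))$.

But $\|E'\hat F\|^2=a^2\sum_{t\in\mathcal R}\hat f_t^2$, so $T^{-1}\sum_{t\notin\mathcal R}\hat f_t^2=o_p(1)$. Also $T^{-1}\sum_{t\in\mathcal R}f_t^2=o_p(1)$. Cauchy–Schwarz on $\mathcal R$ and on its complement completes the proof. ∎

**Proof of Proposition 2.** Form $G=2\lfloor N/(2N_1)\rfloor$ disjoint groups of $N_1$ series, with indicator vectors $1_g$. Let $b_1=1_{g^*}$ for some group $g^*$, and let the $f_t$ be independent random signs.

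Put $\varepsilon_t=\sum_g1_g\xi_t^g$, where the $\xi_t^g$ are i.i.d., equal to each of $\pm T$ with probability $p/2$ and to zero otherwise. With $p=1/(N_1T^2)$ we have $\mathbb E\varepsilon_t\varepsilon_t'\preceq I$. For $0\le\ell<2T$, let $\Phi_\ell$ be diagonal with entries $\gamma_\ell^g/T$ on group $g$, where $\gamma_\ell^g=\pm1$. All other coefficients are zero, so $\sum_\ell\|\Phi_\ell\|=2$.

Give the $\gamma_\ell^g$ independent uniform priors. The data reduce to $G$ independent paths in $\mathbb R^T$. Let $\mathsf Q$ be the law of a pure error path, and $\mathsf R$ the uniform law on $\{\pm1\}^T$. A path depends on $3T-1$ shocks. If exactly one of them is nonzero and its date lies in $[1-T,1]$, the path has law $\mathsf R$. Hence $\mathsf Q\ge(Tp/2)\mathsf R$ for large $N$.

The path of group $g^*$ is within total variation $3Tp=o(1)$ of $\mathsf R$, so we may replace its law by $\mathsf R$. Draw $g^*$ uniformly from either half of the groups. In both cases the chi-squared divergence of the data from $\mathsf Q^{\otimes G}$ is
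$$\frac2G\chi^2(\mathsf R,\mathsf Q)\le\frac4{GTp}\lesssim\frac{N_1^2T}N\to0.$$
No test identifies the correct half with probability above $1/2+o(1)$. An estimate within distance less than $(N_1/2)^{1/2}$ of $\pm b_1$ identifies $g^*$, and the claim follows. ∎

## B Related Lemmas and their Proofs

We work in the finite memory model of Appendix A, under (7).

**Lemma 1.** *Let $J$ be an interval of $n$ periods. Let $v,w,U$ be nonrandom, where $U$ has at most $r$ columns, and let $K>0$.*

*(a) $\mathbb E\|F_J'F_J/n-I\|^2\lesssim1/n$ and $\mathbb E\|E_Jv\|^2+\mathbb E\|F_J'E_Jv\|^2\lesssim n\|v\|^2$.*

*(b) $\mathbb E|v'(\Sigma_J-BB')w|\lesssim n^{-1/2}\|v\|_*\|w\|_*+\|v\|\|w\|$.*

*(c) For $g_t=(v'x_t)\psi_K(U'x_t)$, we have $\mathbb E\|n^{-1}\sum_{t\in J}(g_t-\mathbb Eg_t)\|^2\lesssim n^{-1}\|v\|_*^2(K+\|U\|_*)^2$.*

*(d) $\|\mathbb Ee_th\|\lesssim\|h\|_{L^2}$ for every scalar random variable $h$.*

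*Proof.* Minkowski's inequality gives $\|f_t\|_{L^4}\lesssim1$ and $\|v'e_t\|_{L^2}\lesssim\|v\|$. This proves the bound on $E_Jv$ and, with Cauchy–Schwarz, part (d).

Let a superscript $[s]$ indicate that the innovations of date $s$ are set to zero, and put $\phi_\ell=0$ for $\ell<0$. The Efron–Stein inequality gives $\operatorname{Var}Y\le\sum_s\mathbb E(Y-Y^{[s]})^2$ (Boucheron et al., 2013, Theorem 3.1). Hence, if a process $g_t$ satisfies $\|g_t-g_t^{[s]}\|_{L^2}\le A\phi_{t-s}$, then
$$\mathbb E\Big\|\sum_{t\in J}(g_t-\mathbb Eg_t)\Big\|^2\le A^2\sum_s\Big(\sum_{t\in J}\phi_{t-s}\Big)^2\le A^2n\Big(\sum_\ell\phi_\ell\Big)^2.$$
For the entries of $f_tf_t'$ we may take $A\lesssim1$, by the fourth moments. For $f_t\,v'e_t$ we may take $A\lesssim\|v\|$, by independence. This proves (a), and (b) follows by expanding $\Sigma_J$.

For (c), the vector $d=x_t-x_t^{[s]}$ is independent of $x_t^{[s]}$, and
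$$\|g_t-g_t^{[s]}\|\le K|v'd|+|v'x_t^{[s]}|\,\|U'd\|.$$
So we may take $A\lesssim\|v\|_*(K+\|U\|_*)$. ∎

**Lemma 2.** *Let $W$ have $j\le r$ orthonormal columns, and let $H=B'W$ satisfy $\operatorname{vol}(H)\gtrsim D_j$. Put*
$$Q=I-H(H'H)^{-1}H',\quad\Pi=W(H'H)^{-1}H'B',\quad\tilde u_i=(I-\Pi)u_i,\quad d_i=1+\|Q\beta_i\|.$$
*Then $\sigma_l^2(H)\asymp N_l$ for $l\le j$, $\|\Pi\|\lesssim1$, $B'\tilde u_i=Q\beta_i$ and $\|\tilde u_i\|_*\lesssim d_i$. If $j<r$, then $\|BQ\|^2\lesssim N_{j+1}$.*

*Let $J$ be a block independent of $W$, and let $P_J$ be the projector onto the column space of $X_JW$. For each $i$, with probability at least $0.95$,*
$$\tfrac12H'H\preceq W'\Sigma_JW\preceq2H'H,\qquad\|P_JX_J\tilde u_i\|\lesssim L^{1/2}\kappa d_i.$$

*Proof.* For $j=0$ we have $Q=I$, $\Pi=0$ and $P_J=0$, and the claims are immediate. Let $j\ge1$. Since $\sigma_l(H)\le\mu_l^{1/2}$, the volume condition gives the first claim.

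Any matrix $U$ with $l\le r$ unit columns satisfies $\operatorname{vol}(B'U)\le D_l\operatorname{vol}(U)\le D_l$. For a unit vector $v$, let $y=(H'H)^{-1}H'B'v$, and let $U$ be $W$ with its $l$th column replaced by $v$. Then $(I-Q)B'U$ is $H$ with its $l$th column replaced by $Hy$. Hence
$$|y_l|\operatorname{vol}(H)=\operatorname{vol}((I-Q)B'U)\le D_j,$$
so $\|\Pi v\|=\|y\|\lesssim1$. Similarly, for $j<r$,
$$\|QB'v\|\operatorname{vol}(H)=\operatorname{vol}(B'(W,v))\le D_{j+1},$$
which bounds $\|BQ\|$. The claims on $\tilde u_i$ follow from $B'\Pi=(I-Q)B'$.

Let $V=W(H'H)^{-1/2}$. Then $V'BB'V=I$, $V'BB'\tilde u_i=0$, $\|V\|\lesssim N_r^{-1/2}$ and $\|V\|_*\lesssim1$. By Lemma 1(b) and Markov's inequality, with probability at least $0.95$,
$$\|V'\Sigma_JV-I\|\le C\kappa\le\tfrac12,\qquad\|V'\Sigma_J\tilde u_i\|\lesssim\kappa d_i.$$
On this event, $L^{-1}\|P_JX_J\tilde u_i\|^2\le2\|V'\Sigma_J\tilde u_i\|^2$. ∎

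**Lemma 3.** *Iteration (5) stops after $O(p\log(2+p\max_i\|z_i\|^2/\lambda^2))$ updates, and $|S(Z,s)|<8ps$. If $|z_i'\gamma|\le\eta$ for all but at most $s$ indices, then*
$$\max_{i\notin S(Z,s)}|z_i'\gamma|^2\le\lambda^2\|\gamma\|^2\vee8p\eta^2.$$

*Proof.* Let $A_+$ be the updated matrix. Then $A^{-1/2}A_+A^{-1/2}=(1-\frac1{4p})I+G$ with $G\succeq0$ and $\operatorname{tr}G=1$. So
$$\det A_+/\det A\ge2\big(1-\tfrac1{4p}\big)^p\ge\tfrac32.$$
By induction, $\|A\|\le\lambda^2\vee4p\max_i\|z_i\|^2$ throughout. These two facts bound the number of updates. The size bound is the stopping rule.

Let $t=\gamma'A\gamma$. By Cauchy–Schwarz, $(z_i'\gamma)^2\le t\,z_i'A^{-1}z_i$ for every $i$. For $i\in S$, the ratio $(z_i'\gamma)^2/z_i'A^{-1}z_i$ is therefore at most $t$, and it is at most $\eta^2$ for all but $s$ of these indices. When an update takes place, $s/|S|\le1/(8p)$, so
$$\gamma'A_+\gamma\le\big(1-\tfrac1{8p}\big)t+\eta^2.$$
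Thus $t\le\lambda^2\|\gamma\|^2\vee8p\eta^2$ throughout. At termination, $(z_i'\gamma)^2\le t$ for $i\notin S$. ∎

The next lemma is a relative perturbation bound of a standard type; see Ipsen (1998).

**Lemma 4.** *Let $A\succeq0$ have $k$th eigenpair $(\mu,v)$ with $\mu>0$. Suppose all its other eigenvalues $\mu'$ satisfy $|\mu'-\mu|\gtrsim\mu'+\mu$. Put $\|x\|_A^2=x'Ax+\mu\|x\|^2$. Let $\Delta$ be symmetric with $|x'\Delta y|\le\eta\|x\|_A\|y\|_A$ for all $x,y$, where $\eta\le c$. Then the $k$th eigenpair $(\tilde\mu,\tilde v)$ of $A+\Delta$, signed so that $\tilde v'v\ge0$, satisfies*
$$|\tilde\mu-\mu|\le2\eta\mu,\qquad\|\tilde v-v\|_A\lesssim\eta\mu^{1/2}.$$

*Proof.* The first bound follows from $(1-\eta)A-\eta\mu I\preceq A+\Delta\preceq(1+\eta)A+\eta\mu I$.

Write $\tilde v=av+x$ with $x\perp v$, and let $y=\operatorname{sign}(A-\tilde\mu I)x$. Then $y\perp v$ and $\|y\|_A=\|x\|_A$. Multiplying $(A-\tilde\mu I)\tilde v=-\Delta\tilde v$ by $y'$ and using the gap gives
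$$\|x\|_A^2\lesssim x'|A-\tilde\mu I|x\le\eta\|x\|_A\{(2\mu)^{1/2}+\|x\|_A\}.$$
So $\|x\|_A\lesssim\eta\mu^{1/2}$. Finally, $1-a\le\|x\|^2\lesssim\eta^2$. ∎

**Lemma 5.** *Let $P$ satisfy (A.3). For an interval $J$ of $n$ periods, put*
$$\rho_1=\|F_J'F_J/n-I\|,\qquad\rho_2=\|F_J'E_JP\|/n,\qquad\rho_3=\|E_JP\|/n^{1/2},$$
$$\eta=\lambda_q^2+\rho_1+\rho_2N_k^{-1/2}+(1+\rho_3^2)/N_k.$$
*If $\eta\le c$, then the pair (6) satisfies, up to a common sign,*
$$\|\tilde b-b_k\|\lesssim N_k^{1/2}(\lambda_q+\eta),\qquad n^{-1/2}\|\tilde F-F_Ju_k\|\lesssim\eta+\rho_3N_k^{-1/2}.$$

*Proof.* First take $A=B'B$ and $\Delta=-B'(I-P)B$. By (A.3),
$$\|(I-P)Bx\|\lesssim\lambda_q\|Bx\|+\|x\|\lesssim(\lambda_q+N_k^{-1/2})\|x\|_A.$$
By Lemma 4, the $k$th eigenpair $(\bar\mu,o)$ of $B'PB$ satisfies
$$|\bar\mu/\mu_k-1|+\|o-u_k\|+N_k^{-1/2}\|B(o-u_k)\|\lesssim\lambda_q^2+1/N_k\le\eta.$$
The same argument for the other indices shows that the eigenvalues of $B'PB$ keep their relative gaps.

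Next take $\bar A=PBB'P$, whose nonzero eigenvalues are those of $B'PB$. Its $k$th unit eigenvector is $\bar v=\bar\mu^{-1/2}PBo$, and $B'P\bar v=\bar\mu^{1/2}o$. Expanding $\Sigma_J$ gives
$$\begin{aligned}|x'(P\Sigma_JP-\bar A)y|&\le\rho_1\|B'Px\|\|B'Py\|+\rho_2(\|B'Px\|\|y\|+\|x\|\|B'Py\|)+\rho_3^2\|x\|\|y\|\\&\lesssim\eta\|x\|_{\bar A}\|y\|_{\bar A}.\end{aligned}$$
A second application of Lemma 4 yields
$$|\tilde\mu/\bar\mu-1|+\|\tilde v-\bar v\|+N_k^{-1/2}\|B'P(\tilde v-\bar v)\|\lesssim\eta.$$

Hence $\tilde b=Pb_k+O(N_k^{1/2}\eta)$, and (A.3) gives the first claim. Likewise $\tilde\mu^{-1/2}B'P\tilde v=u_k+O(\eta)$. The second claim follows from
$$\tilde F=F_J\,\tilde\mu^{-1/2}B'P\tilde v+\tilde\mu^{-1/2}E_JP\tilde v.\qquad∎$$
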